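\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\G}{\mathbf G}
\newcommand{\kk}{\mathbf k}
\newcommand{\E}{\mathbb E}
\newcommand{\lin}[1]{\overrightarrow{#1}}
\newcommand{\Ent}{\mathsf{Ent}_*}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\artanh}{artanh}

\title{Exact Arrow Contraction in Tropical Diagrams and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The contraction theorem of Matveev and Portegies modifies a tropical diagram with an admissible fan $[X]\leftarrow[Z]\to[U]$ so that three statements hold up to a small error. The sub-diagram below $[X]$, conditioned on $[U]$, is preserved; that sub-diagram itself is preserved; and $[Z]\to[X]$ becomes an isomorphism. We determine which of the errors can be removed. The last two can be removed simultaneously, for every minimal fan. All three can be removed if the tropical diagram is generated by a classical one. In general the first cannot be removed, even if the other two are kept. Our counterexample, on nine random variables, disproves the expectation that exact arrow contraction is always possible.
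\end{abstract}

\maketitle

\section{Introduction}

Tropical diagrams of probability spaces were introduced by Matveev and Portegies \cite{MP18,MPtrop} to describe joint distributions at the scale of large tensor powers. A central operation on them is \emph{arrow contraction}. Let $[X]\leftarrow[Z]\to[U]$ be an admissible fan in a tropical diagram $[\cZ]$, and let $[\cX]$ consist of $[X]$ and its descendants. By \cite[Theorem 3.1]{MParrow}, for each $\varepsilon>0$ there is a diagram $[\cZ']$ of the same combinatorial type with
\begin{equation}\label{eq:old}
\text{(i) }\kappa([\cX'|U'],[\cX|U])\le\varepsilon,\qquad
\text{(ii) }\kappa([\cX'],[\cX])\le\varepsilon,\qquad
\text{(iii) }[Z'|X']\le\varepsilon .
\end{equation}
Here $\kappa$ is the asymptotic entropy distance. The case $\varepsilon=0$ is left open in \cite{MParrow}, and in \cite[Section 3.2]{MPcone} it is expected to hold.

We settle this question. Theorem~\ref{t:contraction} makes (ii) and (iii) exact at the same time. It requires the fan only to be minimal, and it bounds the distance from $[\cZ']$ to $[\cZ]$. For diagrams generated by a classical diagram it makes (i) exact as well. Theorem~\ref{t:obstruction} shows that in general (i) cannot be made exact. So a set of the errors in \eqref{eq:old} can be removed for all diagrams if and only if it does not contain the first one.

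\subsection{Two examples}

\subsubsection{A triple of random variables}
Let $X_1,X_2,U$ be finitely valued random variables and $X=(X_1,X_2)$. Theorem~\ref{t:contraction} extends the tropical fan $[X_1]\leftarrow[X]\to[X_2]$ by a reduction $[X]\to[V]$, such that conditioning the fan on $[V]$ and on $[U]$ gives exactly the same tropical diagram. The proof conditions on a hash of many copies of $U$. Each hash is a small correction of a power of the previous one, so the resulting diagrams converge.

\subsubsection{An arrow that cannot be shortened}
Let $U$ be a uniform binary string and $A$ a noisy copy of it. To contract is to replace $U$ by a codeword correlated with $A$, and this creates dependencies between coordinates. We add to $\cX$ some variables that encode a random cyclic order of the coordinates. The order is independent of $(A,U)$ and has bounded entropy per coordinate, yet it is locally random at every scale.

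Any tropical diagram is close to a rescaled tensor power, so a contracted diagram nearly splits into independent blocks of bounded size. We show that the blocks come from a partition of the coordinates that follows the cyclic order. If (i) is exact, the order can be resampled with the codeword held fixed. This gives a second partition, whose blocks meet those of the first mostly in single points. The codeword then has too few dependencies, and its entropy is nearly that of $U$.

\medskip
At the level of entropies, arrow contraction is the Ahlswede--K\"orner lemma \cite{AK,MMRV}. The strong functional representation lemma \cite{LE} is a one-shot relative. These results produce approximate contractions whose entropy vectors converge, but they do not give convergence of the diagrams. An exact entropic version for all tropical tuples is stated in \cite[Lemma 8]{MR}. Theorem~\ref{t:obstruction}(b) shows that it does not hold literally in that generality. This does not affect the entropy inequalities of \cite{MR}, which have also been proved without tropical diagrams \cite{Csi}.

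Several of our tools are borrowed. Slepian--Wolf hashes are used to modify entropy profiles in \cite{KR}. The proof of Lemma~\ref{l:cond} adapts the random covering of \cite{MParrow}. The iterations follow the usual proof of the open mapping theorem. For the counterexample we use conditioning on a few coordinates (``pinning'') \cite{Mon,RT}, the proof of Mrs.\ Gerber's lemma \cite{WZ}, the dictatorship test of \cite{PRS}, and conditionally independent copies \cite{ZY}. The final count is modeled on the familiar fact that a regular graph of degree at least three and large girth cannot be cut cheaply into bounded pieces.

\section{Preliminaries}

Logarithms are binary, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$ for an integer $n$. All random variables take finitely many values.

\subsection{Diagrams and the entropy distance}
An \emph{indexing category} $\G$ is a finite poset in which any two objects have a least common ancestor. We write $g$ for its number of objects. A \emph{classical $\G$-diagram} is a family $\cX=(X_i)_{i\in\G}$ of jointly distributed random variables, also called spaces, such that $X_j$ is a function of $X_i$ whenever $i\to j$. The \emph{ideal} $\lceil X\rceil$ consists of the space $X$ and its descendants.

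A fan $X\leftarrow Z\to U$ is \emph{minimal} if $(X,U)$ determines $Z$. It is \emph{admissible} if, in addition, $Z$ is the initial space and each space is a descendant of $X$ or an ancestor of $U$. A diagram is minimal if any two spaces determine their least common ancestor. The joint variables of all non-empty subfamilies of $X_1,\dots,X_r$ form a minimal diagram $\langle X_1,\dots,X_r\rangle$, whose type is denoted by $\mathbf\Lambda_r$.

The \emph{cost} of a coupling of two diagrams $\cX$ and $\cY$ is $\sum_i\big(H(X_i|Y_i)+H(Y_i|X_i)\big)$. The \emph{intrinsic entropy distance} $\kk(\cX,\cY)$ is the least cost. For any $W$ distributed jointly with $\cX$ we have the slicing inequality \cite[Proposition 2.1]{MPcond}
\begin{equation}\label{eq:slicing}
\kk(\cX,\cY)\le\sum_w p(w)\,\kk(\cX|w,\cY)+2gH(W).
\end{equation}
Suppose that $\cX$ and $\cY$ have the same underlying sets and maps, with initial set $S_0$, and that their distributions are at $\ell^1$-distance $2\alpha$. Then \cite[Proposition 4.1]{MParrow}
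\begin{equation}\label{eq:local}
\kk(\cX,\cY)\le 2g\big(\alpha\log|S_0|+h(\alpha)\big).
\end{equation}

\subsection{Tropical diagrams}
We use the following facts from \cite{MPtrop}. Tropical $\G$-diagrams form a closed convex cone in a Banach space, whose distance is $\kappa$. A classical diagram $\cX$ generates a tropical diagram $\lin\cX$, and tensor products become sums. Diagrams of the form $\frac1\ell\lin\cX$ will be called \emph{linear}. They are dense, since a tropical diagram represented by a sequence $\cX(n)$ equals $\lim\frac1n\lin{\cX(n)}$.

A sequence has \emph{bounded defect} if $\kk(\cX(m+n),\cX(m)\otimes\cX(n))$ is bounded. Such a sequence represents a tropical diagram, and for two such sequences
\[
\kappa([\cX],[\cY])=\lim_{n\to\infty}\tfrac1n\kk(\cX(n),\cY(n)).
\]
It suffices to define the sequences on the multiples of a fixed integer.

Restriction to an ideal and the entropy vector $\Ent$, with the $\ell^1$-norm, are linear and $1$-Lipschitz. So is the joint entropy of any family of spaces, as one sees from the definition of cost. We use joint entropies to define the numbers $[X]$, $[X|U]$ and $[X:U]$. A tropical diagram, or a fan in it, is \emph{minimal} if the diagram is a limit of linear diagrams generated by classical diagrams with that property.

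\subsection{Conditioning}
For a classical diagram $\cX$ and a jointly distributed $W$, put
\[
[\cX|W]=\sum_wp(w)\,\lin{\cX|w}.
\]
This is additive under tensor products. It is represented by the sequence $\cY(n)=\bigotimes_w(\cX|w)^{\lfloor np(w)\rfloor}$, which has bounded defect. By the law of large numbers,
\begin{equation}\label{eq:lln}
\E_{\bar w\sim W^n}\,\kk\big(\cX^n|\bar w,\cY(n)\big)=o(n).
\end{equation}
Conditioning on a fixed space of the diagram extends to a linear $(2g+1)$-Lipschitz map on tropical diagrams \cite[Corollary 3.2 and Section 3.5]{MPcond}.

\subsection{Four classical results}

\subsubsection*{Slepian--Wolf coding \cite{SW}}
Let $\eta>0$. For all large $n$ there is a function $W$ of $U^n$ with
\begin{equation}\label{eq:sw}
H(W)\le n\big(H(U|X)+\eta\big),\qquad H(U^n|X^n,W)\le n\eta .
\end{equation}

\subsubsection*{Soft covering \cite{Wyn75,HV}}
Let $r>I(X;W)$, and draw $\lceil2^{nr}\rceil$ independent samples $\bar w_i$ of $W^n$. The expected $\ell^1$-distance between the law of $X^n$ and the average of the laws of $X^n|\bar w_i$ tends to zero.

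\subsubsection*{Marton's coupling \cite{Mar}}
Let $\xi$ be a random string of length $n$, let $\mu$ be a product measure, and let $\Delta=\E\,D_{\mathrm{KL}}(p_{\xi|\Theta}\|\mu)$ for some random variable $\Theta$. On an extension of the probability space there is a string $\tilde\xi$ with law $\mu$, independent of $\Theta$, whose expected Hamming distance from $\xi$ is at most $\sqrt{n\Delta}$. If $\xi$ itself has law $\mu$, then $\Delta=I(\xi;\Theta)$.

\subsubsection*{The linearity test \cite{BLR}, see {\cite[Theorem 1.30]{OD}}}
Suppose that $f:2^{[m]}\to\mathbb F_2$ violates $f(F\triangle F')=f(F)+f(F')$ on a fraction $p$ of all pairs. Then there is $\Sigma\subset[m]$ such that $f(F)\ne|F\cap\Sigma|\bmod2$ on at most a fraction $p$ of all sets $F$.

\section{Exact Arrow Contraction}

Primes mark corresponding parts of diagrams of the same type. Throughout, $[\cX]=\lceil X\rceil$.

\subsection{The Contraction Theorem}

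\begin{theorem}\label{t:contraction}
Let $[X]\leftarrow[Z]\to[U]$ be a minimal fan in a tropical $\G$-diagram $[\cZ]$, and let $\varepsilon>0$. There is a tropical $\G$-diagram $[\cZ']$ in which the corresponding fan is minimal and
\begin{enumerate}
\item[(i)] $\kappa([\cX'|U'],[\cX|U])\le\kappa([\cZ'|U'],[\cZ|U])\le\varepsilon$;
\item[(ii)] $[\cX']=[\cX]$;
\item[(iii)] $[Z'|X']=0$;
\item[(iv)] $\kappa([\cZ'],[\cZ])\le2g\,[Z|X]+\varepsilon$.
\end{enumerate}
If $[\cZ]$ is minimal, then $[\cZ']$ can be chosen minimal. If $[\cZ]$ is linear, all of this holds with $\varepsilon=0$.
\end{theorem}

If $[U]$ belongs to $\lceil X\rceil$, then $[Z|X]=0$ and there is nothing to prove, so assume it does not. Let $\mathfrak C$ be the class of classical $\G$-diagrams in which the given fan is minimal. If $[\cZ]$ is minimal and the apex of the fan is the least common ancestor of its feet, let $\mathfrak C$ instead be the class of minimal diagrams. (The remaining case is treated at the end of the proof.) Write $[\mathfrak C]$ for the closure of the set of linear diagrams generated by members of $\mathfrak C$. The class $\mathfrak C$ is closed under tensor products and under conditioning on events. In particular $[\mathfrak C]$ is a closed convex cone.

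The theorem follows from two propositions, proved in Section~\ref{s:positive}.

\begin{proposition}\label{p:linear}
For $\cZ\in\mathfrak C$ and $[\cZ]=\frac1\ell\lin\cZ$ there is $[\cZ']\in[\mathfrak C]$ satisfying \textup{(i)--(iv)} with $\varepsilon=0$.
\end{proposition}

\begin{proposition}\label{p:lift}
Let $[\cZ],[\tilde\cZ]\in[\mathfrak C]$ and $\eta>0$. There is a linear diagram $[\cZ^*]$, generated by a member of $\mathfrak C$, such that
\[
\kappa([\cX^*],[\tilde\cX])\le\eta,\qquad
\kappa([\cZ^*],[\cZ])\le(2g+1)\,\kappa([\cX],[\tilde\cX])+\eta .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:contraction}]
Let $\eta>0$ and $\eta_k=2^{-k}\eta$. We construct linear diagrams $[\cZ_k]$, generated by members of $\mathfrak C$, with $\kappa([\cX_k],[\cX])\le\eta_k$. We denote by $[\cZ_k']$ their contractions from Proposition~\ref{p:linear}.

Choose $[\cZ_0]$ within distance $\eta$ of $[\cZ]$. Given $[\cZ_k]$, note that $[\cX_k']=[\cX_k]$. Proposition~\ref{p:lift}, applied to $[\cZ_k']$ and $[\cZ]$, gives $[\cZ_{k+1}]$ with
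\[
\kappa([\cX_{k+1}],[\cX])\le\eta_{k+1},\qquad
\kappa([\cZ_{k+1}],[\cZ_k'])\le(2g+2)\eta_k .
\]
Since $[Z_k'|X_k']=0$, the second bound gives $[Z_{k+1}|X_{k+1}]\le(2g+2)\eta_k$. By (iv) for $[\cZ_{k+1}]$,
\[
\kappa([\cZ_{k+1}'],[\cZ_k'])\le(2g+1)(2g+2)\eta_k .
\]
Hence $[\cZ_k']$ converges to some $[\cZ']\in[\mathfrak C]$, which satisfies (ii) and (iii) by continuity. It lies within $O_g(\eta)$ of $[\cZ_0']$, and the pair $[\cZ_0]$, $[\cZ_0']$ satisfies (i) and (iv) with no error. As conditioning is Lipschitz, (i) and (iv) hold when $\eta$ is small. The assertion about linear diagrams is Proposition~\ref{p:linear}.

Finally, suppose that $[\cZ]$ is minimal and $[Z]$ lies strictly above the least common ancestor of the feet. Take for $\mathfrak C$ the minimal diagrams in which the given fan is also minimal. The proofs of both propositions apply to this class, so we only need $[\cZ]\in[\mathfrak C]$. Approximate $[\cZ]$ by $\frac1n\lin\cW$, with $\cW$ minimal and $n\to\infty$. In $\cW$ we have $H(Z|X,U)=o(n)$. By \eqref{eq:rank} below there is a variable $\rho$ with $H(\rho)=o(n)$ such that $(X,U,\rho)$ determines $Z$. The diagrams $\frac1n[\cW|\rho]$ lie in $[\mathfrak C]$, and they converge to $[\cZ]$ by Lemma~\ref{l:cond}.
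\end{proof}

\subsection{The Obstruction Theorem}

The error in (i) is necessary in general.

\begin{theorem}\label{t:obstruction}
There is a minimal tropical $\mathbf\Lambda_9$-diagram $[\cZ]$ with an admissible fan $[X]\leftarrow[Z]\to[U]$ and $[Z|X]=h(1/4)>0$, for which the following hold.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is $\delta>0$ such that any tropical $\mathbf\Lambda_9$-diagram $[\cZ']$ with $[\cX'|U']=[\cX|U]$ and $\kappa([\cX'],[\cX])\le\delta$ satisfies $[Z'|X']\ge[Z|X]-\eta$.
\item[(b)] Any tropical $\mathbf\Lambda_9$-diagram $[\cZ']$ with $\Ent[\cX'|U']=\Ent[\cX|U]$ and $[\cX']=[\cX]$ satisfies $[Z'|X']\ge[Z|X]$.
\end{enumerate}
\end{theorem}

We have not tried to minimize the number of variables. Both parts follow from the next proposition, proved in Section~\ref{s:negative}.

\begin{proposition}\label{p:example}
There is a minimal tropical $\mathbf\Lambda_9$-diagram $[\cZ]$, with an admissible fan and an ideal $[\cK]=\lceil K\rceil$ inside $[\cX]$, such that
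\[
[U]=1,\qquad [Z|X]=h(1/4),\qquad [K:U]=0,
\]
and with the following property. Let $[\cZ']$ run through a sequence of tropical $\mathbf\Lambda_9$-diagrams satisfying
\begin{enumerate}
\item[(H1)] each family of spaces in $[\cX']$ has the same joint entropy given $[U']$ as the corresponding family in $[\cX]$ has given $[U]$;
\item[(H2)] $[\cK'|U']=[\cK]$;
\item[(H3)] $\kappa([\cX'],[\cX])\le\delta$, where $\delta>0$ tends to zero along the sequence.
\end{enumerate}
Then $\liminf\,[U']\ge1$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:obstruction}]
Under (H1) and (H3),
\[
[Z'|X']\ge[U']+[X'|U']-[X']\ge[U']-1+[Z|X]-\delta .
\]
It is therefore enough to verify (H1) and (H2). We may then apply the proposition to a sequence of putative counterexamples in case (a), and to a constant sequence in case (b).

By Lemma~\ref{l:cond} and the density of linear diagrams, in any tropical diagram
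\begin{equation}\label{eq:indep}
[K:U]=0\quad\Longrightarrow\quad[\cK|U]=[\cK].
\end{equation}
In case (a), (H1) is immediate, and $[\cK'|U']=[\cK|U]=[\cK]$. In case (b), the diagram $[\cX']=[\cX]$ is minimal, so each family of its spaces determines its least common ancestor. Thus (H1) follows from the equality of entropy vectors. Moreover $[K':U']=[K:U]=0$, and \eqref{eq:indep} gives $[\cK'|U']=[\cK']=[\cK]$.
\end{proof}

\section{Proofs of Propositions \ref{p:linear} and \ref{p:lift}}\label{s:positive}

\subsection{An estimate for conditioning}
The first inequality below, with $H(W)$ in place of the mutual information, is \cite[Corollary 3.5]{MPcond}.

\begin{lemma}\label{l:cond}
Let $\cX$ be a classical diagram with at most $g$ spaces and initial space $X_0$. For any $W,W'$ distributed jointly with it,
\begin{align*}
\kappa\big(\lin\cX,[\cX|W]\big)&\le2g\,I(X_0;W),\\
\kappa\big([\cX|W],[\cX|W']\big)&\le2g\big(H(W|W')+H(W'|W)\big).
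\end{align*}
\end{lemma}

\begin{proof}
Let $r>I(X_0;W)$, and let $\cY(n)$ be as in \eqref{eq:lln}. By soft covering and \eqref{eq:lln}, there are $\lceil2^{nr}\rceil$ strings $\bar w_i$ with two properties. The uniform mixture $\mathcal M$ of the diagrams $\cX^n|\bar w_i$ is at $\ell^1$-distance $o(1)$ from $\cX^n$, and the average of $\kk(\cX^n|\bar w_i,\cY(n))$ is $o(n)$. Then $\kk(\cX^n,\mathcal M)=o(n)$ by \eqref{eq:local}. Slicing by the index $i$ gives $\kk(\mathcal M,\cY(n))\le2gnr+o(n)$. This proves the first inequality.

Apply it to each $\cX|w$ and average over $w$. The result is
\[
\kappa([\cX|W],[\cX|W,W'])\le2gH(W'|W).
\]
The second inequality follows by symmetry and the triangle inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{p:linear}}
By scaling we may take $\ell=1$. Call a function $W$ of $U^n$ an \emph{$\eta$-hash} if it satisfies \eqref{eq:sw}. For an $\eta$-hash we have $H(W|X^n)\ge n(H(U|X)-\eta)$, and hence $I(W;X^n)\le2n\eta$. Put $[\cZ_W]=\frac1n[\cZ^n|W]$. Since $U^n$ determines $W$,
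\begin{equation}\label{eq:hash1}
[\cZ_W|U_W]=\tfrac1n[\cZ^n|U^n]=[\cZ|U].
\end{equation}
By Lemma~\ref{l:cond} and minimality of the fan,
\begin{equation}\label{eq:hash2}
\kappa([\cX_W],[\cX])\le4g\eta,\quad
[Z_W|X_W]\le\eta,\quad
\kappa([\cZ_W],[\cZ])\le2g\big([Z|X]+\eta\big).
\end{equation}

We now improve a given $\eta$-hash $W$. Take $p$ large, and apply Slepian--Wolf coding twice to $p$ independent copies of $(X^n,U^n,W)$. We obtain a function $W_1$ of $W^p$ and a function $W_2$ of $U^{np}$ with
\begin{align*}
H(W_1)&\le pH(W|X^n)+np\eta/4,& H(W^p|X^{np},W_1)&\le np\eta/4,\\
H(W_2)&\le pH(U^n|X^n,W)+np\eta/4,& H(U^{np}|X^{np},W^p,W_2)&\le np\eta/4 .
\end{align*}
Adding the inequalities in each column shows that $W'=(W_1,W_2)$ is an $\eta/2$-hash. Furthermore,
\begin{align*}
H(W'|W^p)&\le H(W_2)\le\tfrac54np\eta,\\
H(W^p|W')&\le I(W^p;X^{np})+H(W^p|X^{np},W_1)\le\tfrac94np\eta .
\end{align*}
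Since $[\cZ^{np}|W^p]=p[\cZ^n|W]$, Lemma~\ref{l:cond} gives $\kappa([\cZ_{W'}],[\cZ_W])\le7g\eta$.

Iterating, we get a Cauchy sequence in $[\mathfrak C]$. By \eqref{eq:hash1} and \eqref{eq:hash2}, its limit satisfies (i)--(iv) with $\varepsilon=0$.\qed

\subsection{Proof of Proposition~\ref{p:lift}}
We start with a standard coding bound, cf.\ \cite{Wyn72}. Given random variables $P$ and $P'$, list the values of $P$ in order of decreasing conditional probability given $P'$. Let $\rho$ be the position of the actual value. Then $(P',\rho)$ determines $P$. Also $\rho\le1/p(P|P')$, so $\E\log\rho\le H(P|P')$. Comparison with the distribution proportional to $r^{-2}$ on the positive integers gives
\begin{equation}\label{eq:rank}
H(\rho)\le2H(P|P')+1 .
\end{equation}

Approximate $[\cZ]$ and $[\tilde\cZ]$ by $\frac1n\lin\cZ$ and $\frac1n\lin{\tilde\cZ}$, with $\cZ,\tilde\cZ\in\mathfrak C$, and put $d=\kk(\cX,\tilde\cX)$. After passing to powers, we may assume that $n$ is as large, and $d/n$ as close to $\kappa([\cX],[\tilde\cX])$, as we wish. Couple $\tilde\cX$ optimally with $\cX$, and extend the coupling to $\cZ$. Apply \eqref{eq:rank} in both directions to each pair $X_j,\tilde X_j$, and let $\Theta$ be the tuple of the resulting variables. Then $H(\Theta)\le2d+2g$, and given $\Theta$ the variables $X_j$ and $\tilde X_j$ determine each other for every $j$.

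Define $Z_i^*=\tilde X_i$ for $i$ in the ideal, and $Z_i^*=(Z_i,\Theta)$ for all other $i$. No arrow leaves the ideal, and the arrows entering it are well defined by the property of $\Theta$. So $\cZ^*$ is a $\G$-diagram.

A minimal fan of $\cZ$ with a foot outside the ideal remains minimal, because that foot contains $\Theta$. This applies to the given fan. If both feet lie in the ideal, then so does their least common ancestor, and the fan they span is a fan of $\tilde\cX$. Hence $\cZ^*\in\mathfrak C$. Finally,
\[
\kk(\cZ^*,\cZ)\le d+gH(\Theta)\le(2g+1)d+2g^2 .
\]
Thus $[\cZ^*]=\frac1n\lin{\cZ^*}$ has the required properties.\qed

\section{Rigidity Estimates}\label{s:rigidity}

In this section we show that approximate tensor decompositions of certain powers come from partitions of the coordinates. We then bound the entropy of a codeword that splits along two transverse partitions.

\subsection{Asymptotic notation}
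All objects depend on a hidden index, along which $n\to\infty$. We enlarge the probability space when needed. An estimate proved for every sequence of deterministic sets holds uniformly over these sets, since we may take the worst set for each index.

For numbers, $\approx$ and $\lesssim$ denote equality and inequality up to $o(n)$. For random variables, $S\preceq S'$ means $H(S|S')\approx0$, and $S\sim S'$ means $S\preceq S'\preceq S$. We call $S$ \emph{negligible} if $H(S)\approx0$. For subsets of $[n]$, or strings of length $n$ over a fixed alphabet, $\doteq$ means that the expected Hamming distance is $o(n)$. By Fano's inequality, applied to each coordinate, $\doteq$ implies $\sim$.

For a family $S=(S_a)$ and a random set $F$ we write $S_F=(F,(S_a)_{a\in F})$. A \emph{uniform string} is uniformly distributed on $\{\pm1\}^n$. A \emph{noise} is a string in $\{\pm1\}^n$ with independent coordinates of mean $1/2$. Strings are multiplied coordinatewise. Put
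\[
\chi(t)=1-h\Big(\frac{1+t}2\Big)=\frac1{\ln2}\sum_{r\ge1}\frac{t^{2r}}{2r(2r-1)},\qquad t\in[-1,1].
\]
The series shows that $t^2/2\le\chi(t)\le t^2$, and that $\chi(t)=t^2$ only for $t\in\{0,\pm1\}$.

\subsection{Decompositions of a string with erasures}\label{ss:frame}
Let $Y$ be a uniform string, $E$ an independent uniform subset of $[n]$, and $B=Y_E$. Fix a \emph{background} variable $\Gamma$, independent of $(Y,E)$. In this subsection entropies, mutual informations and conditional expectations are conditioned on $\Gamma$, unless stated otherwise. The same goes for $\preceq$, $\sim$ and negligibility.

For negligible sets $J,J'\subset[n]$ we have
\begin{equation}\label{eq:size}
H(Y_J)\approx\E|J|,\qquad H(Y_J|Y_{J'})\approx\E|J\setminus J'| .
\end{equation}
Indeed, $H(Y_J)\le H(J)+\E|J|$, the same holds for $J^c$, and $H(Y_J)+H(Y_{J^c})\ge n$. The second relation follows from $(Y_J,Y_{J'})\sim Y_{J\cup J'}$.

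\begin{lemma}\label{l:split}
Suppose that $(S_1,S_2)\sim Y$, $(S_1^*,S_2^*)\sim B$ and $I(S_1,S_1^*;S_2,S_2^*)\approx0$. Then there is a negligible set $J$, determined by $(Y,S_1,\Gamma)$, such that $S_1\sim Y_J$ and $S_2\sim Y_{J^c}$.
\end{lemma}

\begin{proof}
The hypotheses give $H(S_1)+H(S_2)\approx n$ and
\[
I(S_1;B)+I(S_2;B)\gtrsim I(S_1;S_1^*)+I(S_2;S_2^*)\approx I(Y;B)=n/2 .
\]
Let $\varphi(\theta)$ be the average of $I(S_1;Y_P)+I(S_2;Y_P)$ over deterministic sets $P\subset[n]$, with weights $\theta^{|P|}(1-\theta)^{n-|P|}$. The function $P\mapsto I(S_i;Y_P)=|P|-H(Y_P|S_i)$ is supermodular, so $\varphi$ is convex. Clearly $\varphi(0)=0$ and $\varphi(1)\lesssim n$.

We have $I(E;Y,S_1,S_2)\le H(S_1,S_2|Y)\approx0$. So Marton's coupling gives a uniform set $\tilde E\doteq E$ independent of $(Y,S_1,S_2,\Gamma)$. As $Y_{\tilde E}\sim B$, we get $\varphi(1/2)\gtrsim n/2$. By convexity, uniformly in $0<\theta<1/2$,
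\[
\theta\varphi'(\theta)\ge\varphi(\theta)\ge2(1-\theta)\varphi(1/2)-(1-2\theta)\varphi(1)\ge\theta n-o(n).
\]
Let $\theta\to0$ so slowly that $\varphi'(\theta)\gtrsim n$. The derivative $\varphi'(\theta)$ is the weighted average over $P$ of $\sum_{i,j}I(S_i;Y_j|Y_{P\setminus\{j\}})$. This sum is at most $2n$, and the sets with $|P|>\sqrt\theta\,n$ have total weight at most $\sqrt\theta$. Hence there is a deterministic $P$ with $|P|=o(n)$ such that the vectors $M^i=\E[Y|S_i,Y_P]$ satisfy
\begin{equation}\label{eq:pinned}
\sum_{i,j}\E\chi(M^i_j)=\sum_{i,j}I(Y_j;S_i,Y_P)\gtrsim n .
\end{equation}

Next we show that $\E\langle M^1,M^2\rangle\approx0$. Let $\tilde Y$ be a copy of $Y$ over $(S_1,Y_P,\Gamma)$, conditionally independent of everything else. Then $\tilde Y$ is a uniform string independent of $\Gamma$, and $\E\langle M^1,M^2\rangle=\E\langle\tilde Y,M^2\rangle$. Also
\[
I(\tilde Y;M^2)\le I(S_1,Y_P;S_2,Y_P)\approx0 .
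\]
By Marton's coupling, $\tilde Y$ is $\doteq$ to a uniform string independent of $M^2$. The claim follows.

Consequently $\E\|Y-M^1-M^2\|^2\approx n-\E\|M^1\|^2-\E\|M^2\|^2$, and \eqref{eq:pinned} gives
\[
\E\|Y-M^1-M^2\|^2+\sum_{i,j}\E\big[(M_j^i)^2-\chi(M_j^i)\big]\lesssim0 .
\]
All terms on the left are non-negative. Round the entries of $M^i$ to the nearest points of $\{0,\pm1\}$, obtaining $\hat M^i$. These points are the only zeros of $t^2-\chi(t)$, so $\E\|M^i-\hat M^i\|^2\approx0$. Therefore $Y\doteq\hat M^1+\hat M^2$.

Where $Y_j=\hat M_j^1+\hat M_j^2$, exactly one summand is non-zero. So the support $J$ of $\hat M^1$ satisfies $Y_J\sim\hat M^1\preceq S_1$ and $Y_{J^c}\sim\hat M^2\preceq S_2$. In particular
\[
H(J)\le I(S_1;S_2)+H(J|S_1)+H(J|S_2)\approx0 .
\]
Finally, $H(Y_J)+H(Y_{J^c})\ge n\approx H(S_1)+H(S_2)$, so both relations $\preceq$ are equivalences.
\end{proof}

\begin{lemma}\label{l:blocks}
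Let $(S_a,S_a^*)$, $a\in[m]$, be pairs that are mutually independent without conditioning, and whose joint mutual information with $\Gamma$ is $o(n)$. Suppose that $S\sim Y$ and $S^*\sim B$. Then there is a random map $b:[n]\to[m]$, determined by $(Y,S,\Gamma)$, with the following property. For every negligible random set $F\subset[m]$, the set $b^{-1}F$ is negligible and $S_F\sim Y_{b^{-1}F}$.
\end{lemma}

\begin{proof}
Put $\err(F,J)=H(J)+H(S_F|Y_J)+H(Y_J|S_F)$, and say that $J$ \emph{represents} $F$ if $\err(F,J)\approx0$.

Let $F$ be negligible. The law of $(S,S^*)$ is a product measure. Hence
\[
I(S_F,S_F^*;S_{F^c},S_{F^c}^*|F)\le\E\,D_{\mathrm{KL}}\big(p_{S,S^*|F,\Gamma}\,\|\,p_{S,S^*}\big)\approx0 .
\]
By Lemma~\ref{l:split}, there is a set $J$ that represents $F$ and whose complement represents $F^c$. By \eqref{eq:size}, the representing set is unique up to $\doteq$. If $J$ and $J'$ represent the negligible sets $F$ and $F'$, then $J\cup J'$ represents $F\cup F'$. So representation commutes with all Boolean operations.

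For deterministic $F$, let $J(F)$ minimize $\err(F,\cdot)$ among the functions of $(Y,S,\Gamma)$. Then $J(F\triangle F')\doteq J(F)\triangle J(F')$, uniformly in $F$ and $F'$. For each $j$ and each value of $(Y,S,\Gamma)$, apply the linearity test to $F\mapsto\mathbf 1[j\in J(F)]$. We obtain random sets $\Sigma_j\subset[m]$. Define
\[
J_0(F)=\{j:\ |F\cap\Sigma_j|\text{ is odd}\}.
\]
On average over deterministic $G\subset[m]$ we have $\E|J(G)\triangle J_0(G)|\approx0$. Therefore $\E_G\err(G,J_0(G))\approx0$.

We claim that $J_0(F)$ represents every negligible $F$. Let $G$ be uniform and independent of everything. Then $G'=G\triangle F$ is uniform and independent of $(Y,S,\Gamma)$. Each of the three terms of $\E_G\err(G\triangle F,J_0(G\triangle F))$ is an entropy conditioned on $G$. Adding $F$ to the condition lowers it by at most $H(F)$. Replacing $(G,F)$ by $G'$ in the condition cannot lower it. Thus
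\[
\E_G\err\big(G\triangle F,J_0(G\triangle F)\big)\le\E_G\err(G,J_0(G))+3H(F)\approx0 .
\]
So for some deterministic $G$, the sets $J_0(G)$ and $J_0(G\triangle F)$ represent $G$ and $G\triangle F$. Their symmetric difference is $J_0(F)$, which proves the claim.

It follows that $J_0([m])\doteq[n]$, and that $J_0(F\cap F')\doteq J_0(F)\cap J_0(F')$ uniformly over deterministic sets. The first relation fails at $j$ if $\Sigma_j=\emptyset$. If $|\Sigma_j|\ge2$, the second fails at $j$ for at least a quarter of all pairs $F,F'$. Indeed, the discrepancy is the non-zero bilinear form $\sum_{a\ne a'\in\Sigma_j}x_ax'_{a'}$ over $\mathbb F_2$. Hence the expected number of $j$ with $|\Sigma_j|\ne1$ is $o(n)$.

Let $b(j)$ be the element of $\Sigma_j$ if $|\Sigma_j|=1$, and let $b(j)=1$ otherwise. Then $b^{-1}F\doteq J_0(F)$ for every $F$.
\end{proof}

\begin{lemma}\label{l:link}
Let $R$ be a uniform string and $T$ a variable that determines a permutation $\sigma$ of $[n]$, with $R,T,Y,\Gamma$ independent. Put $D=(T,(R_{\sigma(j)}Y_j)_j)$. If $J$ is negligible, $S\preceq R$ and $Y_J\preceq(S,D)$, then $R_{\sigma J}\preceq(S,T)$.
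\end{lemma}

\begin{proof}
The pair $(Y_J,D)$ determines $R_{\sigma J}$, so $H(R_{\sigma J}|S,D)\approx0$. Since $Y$ is uniform, $I(R;D|T)=0$. Hence
\[
H(R_{\sigma J}|S,T)\approx I(R_{\sigma J};D|S,T)\le I(R,S,J;D|T)\le H(S|R)+H(J)\approx0 .\qedhere
\]
\end{proof}

\subsection{Codewords}
In this subsection there is no background variable. Let $A$ be a uniform string, and let $A^*=AN^*$ for an independent noise $N^*$. Let $V$ be a random variable with
\begin{equation}\label{eq:gerber}
I(A;V)\approx n\chi(1/2),\qquad I(A^*;V)\approx n\chi(1/4),\qquad I(A^*;V|A)\approx0 .
\end{equation}

\begin{lemma}\label{l:codeword}
There is a string $\hat U\in\{\pm1\}^n$, determined by $(A,V)$, such that $\hat U\preceq V$ and the following hold.
\begin{enumerate}
\item If $I(\Theta;A|V)\approx0$, then there is a noise $\tilde N$, independent of $(V,\hat U,\Theta)$, with $A\doteq\hat U\tilde N$.
\item If $J$ is negligible, $S\preceq V$ and $I(A_J;V|S)\approx0$, then $\hat U_J\preceq S$.
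\end{enumerate}
\end{lemma}

\begin{proof}
We have $I(N^*;A,V)=I(A^*;V|A)\approx0$. By Marton's coupling we may assume that $N^*$ is independent of $(A,V)$. Order the coordinates in any way, and put $M_j=\E[A_j|V,A_{<j}]$. Then
\[
I(A;V)=\sum_j\E\chi(M_j),\qquad
I(A^*;V)\le\sum_jI(A_j^*;V,A_{<j})=\sum_j\E\chi(M_j/2).
\]
Note that $\chi'=\artanh/\ln2$. The ratio $\artanh(t/2)/\artanh(t)$ decreases strictly on $(0,1)$, because the ratios of the non-zero Taylor coefficients decrease. So for a suitable constant $\lambda$, the function $\psi(t)=\chi(t/2)-\lambda\chi(t)$ attains its maximum on $[0,1]$ only at $1/2$. By \eqref{eq:gerber}, $\sum_j\E[\psi(1/2)-\psi(|M_j|)]\lesssim0$. Hence there is $\gamma\to0$ such that, for every ordering,
\[
\sum_j\E\big||M_j|-1/2\big|\le\gamma^2n .
\]
Average over all orderings. For some $r\le\gamma n$, the term in position $r+1$ has average at most $\gamma$. So there is a deterministic set $P$ of size $r$ with
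\[
\sum_j\E\Big|\big|\E[A_j|V,A_P]\big|-1/2\Big|\le2\gamma n .
\]
Let $\hat U_j$ be the sign of $\E[A_j|V,A_P]$, taken to be $1$ at zero. Then $\hat U\preceq V$ and $\E\langle A,\hat U\rangle\approx n/2$.

(1) Let $\mu$ be the law of a noise. The last relation gives $\E[-\log\mu(A\hat U)]\approx nh(1/4)$. Also $H(A\hat U|V,\hat U,\Theta)\approx H(A|V)\approx nh(1/4)$. So the conditional law of $A\hat U$ has expected divergence $o(n)$ from $\mu$, and Marton's coupling provides $\tilde N$.

(2) Apply (1) with $\Theta=(S,J)$, and put $A^1=\hat U\tilde N$. Then
\[
I(A_J^1;\hat U_J|S)\lesssim I(A_J;V|S)\approx0 .
\]
Fix an odd $r$, and form $A^2,\dots,A^r$ from $\hat U$ with further independent noises. The variables $A^i_J$ are independent given $(\hat U_J,S)$. Hence
\[
I(A_J^1,\dots,A_J^r;\hat U_J|S)\le r\,I(A_J^1;\hat U_J|S)\approx0 .
\]
A majority vote recovers each coordinate of $\hat U_J$ with an error probability $p_r$ that tends to zero as $r\to\infty$. Thus $H(\hat U_J|S)\lesssim nh(p_r)$ for every odd $r$.
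\end{proof}

\begin{lemma}\label{l:grid}
Let $Q=(b,b')$ be a pair of random maps $[n]\to[m]$ with $I(Q;A,V)\approx0$. Suppose that
\begin{enumerate}
\item the map $j\mapsto(b(j),b'(j))$ takes $n-o(n)$ distinct values in expectation;
\item for every deterministic $F\subset[m]$, both $J=b^{-1}F$ and $J=(b')^{-1}F$ satisfy $I(\hat U_J;\hat U_{J^c}|Q)\approx0$.
\end{enumerate}
Then $H(V)\gtrsim n$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:codeword}(1) with $\Theta=Q$, and put $\tilde A=\hat U\tilde N$. Then $H(\tilde A|Q)\approx n$. Let $P$ be any set determined by $Q$, and let $M_j=\E[\hat U_j|\hat U_P,Q]$. Since $\chi(t)\le8\chi(t/2)$,
\begin{equation}\label{eq:small}
\begin{aligned}
\sum_j\big(1-H(\hat U_j|\hat U_P,Q)\big)&\le8\sum_j\E\chi(M_j/2)
=8\sum_j\big(1-H(\tilde A_j|\hat U_P,Q)\big)\\
&\le8\big(n-H(\tilde A|\hat U_P,Q)\big)\lesssim8\,\E|P| .
\end{aligned}
\end{equation}

Fix an integer $q$. For colorings $c,c':[m]\to[q]$ and colors $x,y$, define
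\begin{align*}
G_{xy}&=\{j:\ c(b(j))=x\text{ and }c'(b'(j))=y\},\\
P_{xy}&=\{j:\ c(b(j))=x\text{ or }c'(b'(j))=y\}.
\end{align*}
The function $J\mapsto I(\hat U_J;\hat U_{J^c}|Q)$ is non-negative and submodular. By (2) it is $o(n)$ on each $G_{xy}$, uniformly in the colorings. These sets partition $[n]$, so
\begin{equation}\label{eq:cells}
H(V)\gtrsim H(\hat U|Q)\ge\sum_{x,y}H(\hat U_{G_{xy}}|\hat U_{G_{xy}^c},Q)\approx\sum_{x,y}H(\hat U_{G_{xy}}|Q).
\end{equation}

Now choose the colorings uniformly and independently. Fix $x,y$ and omit them from the notation. Fix also a value of $Q$, and write $H_Q$ for entropy under the corresponding conditional law. By the chain rule,
\[
H_Q(\hat U_G)\ge\sum_{j\in G}H_Q(\hat U_j|\hat U_{G\setminus\{j\}}).
\]
Call $j$ \emph{isolated} if no other coordinate has the same value of $(b,b')$. Conditioning on the event $j\in G$ amounts to resetting $c(b(j))$ to $x$ and $c'(b'(j))$ to $y$. If $j$ is isolated, every other coordinate keeps at least one of its two colors under this change. So the new set $G\setminus\{j\}$ is contained in the old set $P$, and
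\[
\E_{c,c'}\big[\mathbf 1_{j\in G}\,H_Q(\hat U_j|\hat U_{G\setminus\{j\}})\big]\ge q^{-2}\,\E_{c,c'}H_Q(\hat U_j|\hat U_P).
\]
By (1), the expected number of non-isolated coordinates is $o(n)$. Sum over $j$, average over $Q$, and use \eqref{eq:small} with $\E_{c,c'}|P|\le2n/q$. This gives
\[
\E_{c,c'}H(\hat U_G|Q)\gtrsim q^{-2}(1-16/q)\,n .
\]
By \eqref{eq:cells}, $H(V)\gtrsim(1-16/q)n$. Since $q$ is arbitrary, the lemma follows.
\end{proof}

\section{Proof of Proposition \ref{p:example}}\label{s:negative}

\subsection{The construction}

\subsubsection{Keys}
We define integers $n_k$ and \emph{keys of level $k$}. A key of level $k$ is a random variable that determines a permutation of $[n_k]$. Let $n_0=1$, with the trivial key. For $k\ge1$, choose a multiple $n_k$ of $n_{k-1}$ with
\[
n_k\ge\max(2n_{k-1},2k),\qquad \frac{4k\log n_k+1}{n_k}\le n_{k-1}^{-2}.
\]
A random permutation is \emph{$2k$-wise uniform} if it maps every tuple of $2k$ distinct points to a uniformly distributed such tuple. This amounts to at most $n_k^{4k}$ linear conditions on its law. By Carath\'eodory's theorem, there is a $2k$-wise uniform permutation $\tau_k$ of $[n_k]$ taking at most $n_k^{4k}+1$ values. Thus $H(\tau_k)\le n_kn_{k-1}^{-2}$.

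A key of level $k$ consists of $\tau_k$ and $n_k/n_{k-1}$ keys of level $k-1$, all independent. Its permutation first applies the lower keys to consecutive intervals of length $n_{k-1}$, and then applies $\tau_k$. It is again $2k$-wise uniform.

\subsubsection{The diagrams}
Let $n$ be a multiple of $n_k$, and divide $[n]$ into consecutive \emph{segments} of length $n_k$. Let $T$ consist of independent keys of level $k$, one for each segment. It determines a permutation $\pi$ of $[n]$ that preserves the segments. Define the cyclic permutation $\sigma$ by $\sigma(\pi(i))=\pi(i+1)$, with indices modulo $n$.

Take uniform strings $U,Y,R$, noises $N,N^*$, and a uniform set $E\subset[n]$, independent of each other and of $T$. Put
\begin{gather*}
A=UN,\qquad A^*=AN^*,\qquad L=AY,\qquad B=Y_E,\\
C=RY,\qquad D=\big(T,(R_{\sigma(j)}Y_j)_j\big),
\end{gather*}
and define
\[
\cZ_k(n)=\langle A,A^*,L,Y,B,R,C,D,U\rangle .
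\]
Let $X$ be the joint variable of the first eight entries, and let $Z=(X,U)$. The fan $X\leftarrow Z\to U$ is admissible. We single out two ideals,
\[
\cL(n)=\langle A,A^*,L,Y,B\rangle,\qquad \cK_k(n)=\langle Y,B,R,C,D\rangle .
\]
The first is the $n$-th power of a fixed diagram, and the second is independent of $U$. Since $R$ is uniform, $D$ is independent of $(\cL(n),U)$. Also $H(U)=n$ and $H(Z|X)=H(U|A)=nh(1/4)$.

\subsubsection{The limit}
Joining two cycles into one changes two coordinates of $D$. So the sequence $\cZ_k(n)$ has bounded defect, and it represents a tropical diagram $[\cZ_k]$.

Renumber the coordinates in each segment by its copy of $\tau_k$, and remove these copies from $T$. This turns $\cZ_k(n)$ into $\cZ_{k-1}(n)$. Corresponding spaces determine each other given the removed variables, so
\[
\kk(\cZ_k(n),\cZ_{k-1}(n))\le2g\,\frac n{n_k}H(\tau_k)\le2gn\,n_{k-1}^{-2}.
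\]
Hence $[\cZ_k]$ converges to a minimal tropical diagram $[\cZ]$, and
\begin{equation}\label{eq:rate}
\kappa([\cZ_k],[\cZ])=O(n_k^{-2}).
\end{equation}
Here and below the constants in $O(\cdot)$ are absolute. Let $[\cK]$ be the limit of the ideals $[\cK_k]$. By continuity, $[U]=1$, $[Z|X]=h(1/4)$ and $[K:U]=0$.

\subsubsection{Short cycles}
A \emph{link} is a pair $(\pi(i),\pi(i+1))$ with $i$ and $i+1$ in the same segment. There are $n-n/n_k$ links, each of the form $(j,\sigma(j))$. Given an integer $d$ and a map $f:[n]\to[m]$, define a multigraph $\mathsf G_d(f,T)$ as follows. Its vertices are the values $a$ with $|f^{-1}(a)|\le d$. It has an edge joining $f(x)$ and $f(y)$ for each link $(x,y)$ such that both are vertices. A cycle is \emph{short} if its length is at most $d$. Loops and double edges count as cycles.

\begin{lemma}\label{l:cycles}
For every $d$ there is $c_d\ge1$ with the following property. If $k\ge d$ and $f$ is a random map, then the expected number of edges of $\mathsf G_d(f,T)$ that lie on short cycles is at most
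\[
c_d\,n\Big(n_k^{-1}+\sqrt{n_kI(T;f)/n}\Big).
\]
\end{lemma}

We prove this lemma at the end of the section.

\subsection{A finite model}\label{ss:model}
Let $[\cZ']$ be a term of a sequence satisfying (H1)--(H3). We make the following choices, in this order.
\begin{enumerate}
\item A classical diagram $\cS$ and an integer $\ell\ge1/\delta$ with $\kappa(\frac1\ell\lin\cS,[\cZ'])\le\delta$.
\item A positive integer $d\ge\delta^{-1}\log|\cS|$, where $|\cS|$ is the number of atoms in the initial space of $\cS$.
\item A level $k\ge d$ with $c_dn_k^{-1/2}\le\delta$.
\item A classical diagram $\cW$ and an integer $\ell'$ with $\kappa(\frac1{\ell'}\lin\cW,[\cZ'])\le n_k^{-2}$.
\item A multiple $n$ of $\ell\ell'n_k$, large enough for the couplings below to exist. We put $m=n/\ell\le\delta n$.
\end{enumerate}
Denote the nine terminal variables of $\cW^{n/\ell'}$ by $A^\circ,\dots,D^\circ$ and $V$. Write $\cL^\circ$ for the tuple of the first five. We couple three further diagrams to $\cW^{n/\ell'}$.

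First, we couple $\cS^m$ at cost $O(\delta n)$. Its terminal variables are denoted by $S^A,\dots,S^D$ and $S^V$. Each is a family indexed by $a\in[m]$, and the $m$ blocks of $\cS^m$ are independent and identically distributed.

Second, we couple a copy $\langle\bar Y,\bar B,\bar R,\bar C,\bar D\rangle$ of $\cK_k(n)$ to the corresponding ideal of $\cW^{n/\ell'}$, optimally for each value of $V$. This copy is independent of $V$. From now on $T$ and $\sigma$ denote its key and its cycle. By (H2), \eqref{eq:rate}, the Lipschitz property of conditioning and \eqref{eq:lln}, the cost averaged over $V$ is $O(n/n_k^2)$.

Third, by (H3) we can couple a copy $\langle A,A^*,L,Y,B\rangle$ of $\cL(n)$ to $\cL^\circ$ at cost $O(\delta n)$. We make this copy conditionally independent of everything else given $\cL^\circ$.

We now let $\delta\to0$ along the sequence, and use the notation of Section~\ref{s:rigidity}. For each of the eight letters $P$ we have $S^P\sim P^\circ$, and also $S^V\sim V$. For the letters of $\cL$ we have $P\sim P^\circ$. For the letters of $\cK$ we have $\bar P\sim P^\circ$ with background $V$. By (H1) and (H3), all joint entropies of the variables $P^\circ$, with or without conditioning on $V$, agree up to $o(n)$ with the corresponding entropies of $n[\cZ]$. In particular \eqref{eq:gerber} holds, and
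\begin{equation}\label{eq:indepY}
I(Y,B;V)\approx0,\qquad I(Y;A,V)\approx0 .
\end{equation}
In $[\cZ]$, each of the pairs $(A,L)$, $(R,C)$, $(R,D)$ determines $Y$. Conditional entropy is additive over the blocks of $\cS^m$. So for every deterministic $F\subset[m]$,
\begin{equation}\label{eq:relations}
S_F^Y\preceq(S_F^A,S^L),\qquad S_F^Y\preceq(S_F^R,S^C),\qquad S_F^Y\preceq(S_F^R,S^D).
\end{equation}

We also need one much finer estimate. Put $\Omega=(V,A,Y,\bar Y)$. Use the conditional independence in the third coupling, and then the independence of $T$ and $V$. This gives
\begin{equation}\label{eq:fine}
\begin{aligned}
I(T;\Omega)&\le I(T;\cL^\circ,\bar Y|V)\\
&\le I(D^\circ;\cL^\circ|V)+H(\bar D|D^\circ,V)+H(\bar Y|Y^\circ,V)=O(n/n_k^2).
\end{aligned}
\end{equation}
For the first term in the last line we used choice (4) and the fact that, by (H1), the corresponding quantity in $[\cZ']$ is exactly zero.

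\subsection{The estimates}

\subsubsection{The partition}
Apply Lemma~\ref{l:blocks} to $(Y,B)$ and the pairs $(S_a^Y,S_a^B)$, with trivial background. We get a map $b:[n]\to[m]$ determined by $(Y,S^Y)$. In particular $b\preceq Y$.

Apply the lemma again, now to $(\bar Y,\bar B)$ and the pairs $(Y_j,Y_j\mathbf 1_{j\in E})$, $j\in[n]$, with background $V$. This is allowed by \eqref{eq:indepY}. We get a map $\beta:[n]\to[n]$ determined by $(\bar Y,Y,V)$.

Put $\bar b=b\circ\beta$. Since $m=o(n)$, every random set $F\subset[m]$ is negligible. Applying the two conclusions in turn, we find that with background $V$
\begin{equation}\label{eq:barb}
\bar b^{-1}F\text{ is negligible},\qquad S_F^Y\sim\bar Y_{\bar b^{-1}F}.
\end{equation}

\subsubsection{Most fibers are small}
Let $F=\{a:|\bar b^{-1}(a)|>d\}$. Then $|F|\le n/d$, so
\[
H(S_F^Y)\le m+(n/d)\log|\cS|\le2\delta n .
\]
By \eqref{eq:barb} and \eqref{eq:size},
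\begin{equation}\label{eq:fibers}
\E\,\#\{j:\ |\bar b^{-1}(\bar b(j))|>d\}\approx0 .
\end{equation}

\subsubsection{The fibers follow the cycle}
Let $F$ be deterministic and $J=\bar b^{-1}F$. We apply Lemma~\ref{l:link} twice with background $V$, using \eqref{eq:relations} and \eqref{eq:barb}. For $\bar C$, with a trivial key and the identity permutation, it gives $\bar R_J\preceq S_F^R$. For $\bar D$ it gives $\bar R_{\sigma J}\preceq(S_F^R,T)$. Now \eqref{eq:size}, for the string $\bar R$ with background $(V,T)$, yields
\[
\E|J\cup\sigma J|\approx H(\bar R_{J\cup\sigma J}|V,T)\lesssim H(S_F^R)\approx n|F|/m .
\]
Average over all $F$. The right side becomes $n/2$. A coordinate $\sigma(j)$ lies in $J\cup\sigma J$ for half of all $F$ if $\bar b(j)=\bar b(\sigma(j))$, and for three quarters of them otherwise. Therefore
\begin{equation}\label{eq:follow}
\E\,\#\{j:\ \bar b(j)\ne\bar b(\sigma(j))\}\approx0 .
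\end{equation}

\subsubsection{The codeword splits along the fibers}
Let $\hat U$ be given by Lemma~\ref{l:codeword}. Let $F$ be deterministic and $J=b^{-1}F$. By \eqref{eq:relations} and Lemma~\ref{l:link}, applied to $L=AY$ with trivial key and background, $A_J\preceq S_F^A$. Hence
\[
I(A_J;V|S_F^V)\lesssim I(S_F^A;S^V|S_F^V)=0 .
\]
Lemma~\ref{l:codeword}(2) gives $\hat U_J\preceq S_F^V$. In the same way $\hat U_{J^c}\preceq S_{F^c}^V$. The variables $S_F^V$ and $S_{F^c}^V$ are independent, so
\begin{equation}\label{eq:separate}
I(\hat U_J;\hat U_{J^c})\approx0 .
\end{equation}

\subsection{Conclusion of the proof}
Let $b'$ be a copy of $b$ over $\Omega$, conditionally independent of everything else, and put $\bar b'=b'\circ\beta$. Both $\beta$ and $\hat U$ are functions of $\Omega$. So \eqref{eq:fibers} and \eqref{eq:separate} hold for $b'$ too, and $b'\preceq Y$. We verify the hypotheses of Lemma~\ref{l:grid} for $Q=(b,b')$.

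Since $Q\preceq Y$, \eqref{eq:indepY} gives $I(Q;A,V)\approx0$. Conditioning on $Q$ increases the left side of \eqref{eq:separate} by at most $I(Q;\hat U)+H(J)\approx0$. This proves hypothesis (2).

By \eqref{eq:fine}, $I(T;\bar b')\le I(T;\Omega)=O(n/n_k^2)$. By Lemma~\ref{l:cycles} and choice (3), the expected number of edges of $\mathsf G_d(\bar b',T)$ on short cycles is $O(\delta n)$. Call a link $(x,y)$ \emph{good} if
\begin{itemize}
\item $\bar b(x)=\bar b(y)$;
\item the fibers of $\bar b$ and of $\bar b'$ through $x$ and $y$ have at most $d$ points;
\item its edge in $\mathsf G_d(\bar b',T)$ lies on no short cycle.
\end{itemize}
By \eqref{eq:follow} and by \eqref{eq:fibers} for both maps, the expected number of good links is $n-o(n)$.

A fiber $\bar b^{-1}(a)$ contains at most $d$ good links, so any cycle formed by their edges would be short. These edges therefore form a forest on the vertex set $\bar b'(\bar b^{-1}(a))$, and there are at most $|\bar b'(\bar b^{-1}(a))|$ of them. Summing over $a$, we see that the number of good links is at most the number of values of $(\bar b,\bar b')=(b,b')\circ\beta$. This is at most the number of values of $(b,b')$, which proves hypothesis (1).

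Lemma~\ref{l:grid} now gives $H(V)\gtrsim n$. Since $|H(V)/n-[U']|\le n_k^{-2}\le\delta$, we conclude that $\liminf\,[U']\ge1$.\qed

\subsection{Proof of Lemma~\ref{l:cycles}}
Fix $r\le d$ distinct ordered pairs in one segment. Whether all of them are links depends on the values of $\pi^{-1}$ at no more than $2k$ points. So the probability of this event is the same as for a uniform permutation. It is at most $(n_k-r)!/n_k!\le(2/n_k)^r$. Different segments are independent, so the bound $(2/n_k)^r$ also holds for pairs spread over several segments.

Suppose first that $f$ is deterministic. A cycle of length $r$ is described by points $x_1,y_1,\dots,x_r,y_r$. Here the $\{x_s,y_s\}$ are distinct links, taken with either orientation, and $f(y_s)=f(x_{s+1})$ is a vertex, with indices modulo $r$. There are $n$ choices for $x_1$ and at most $n_k$ for each of $y_1,\dots,y_{r-1}$. There are at most $d$ choices for each of $x_2,\dots,x_r,y_r$, and $2^r$ orientations. So the expected number of short cycles is at most
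\[
\sum_{r\le d}n\,n_k^{r-1}(2d)^r(2/n_k)^r=\frac n{n_k}\sum_{r\le d}(4d)^r .
\]

For random $f$, regard $T$ as a string of $n/n_k$ independent keys. Marton's coupling gives $\tilde T$ with the same law, independent of $f$, that differs from $T$ on at most $\sqrt{nI(T;f)/n_k}$ segments in expectation. The bound above applies to $\tilde T$. Each short cycle of $\mathsf G_d(f,T)$ either is a short cycle of $\mathsf G_d(f,\tilde T)$, or uses a link from a segment on which $T$ and $\tilde T$ differ. A segment has fewer than $n_k$ links. Degrees are at most $2d$, so each edge lies on a number of short cycles bounded in terms of $d$. Finally, each short cycle has at most $d$ edges. The lemma follows.\qed

\end{document}
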